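# Constant Cross-Ratios in Frailty Models for Bivariate Competing Risks: Restrictions on the Baseline Hazards and Non-Gamma Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one cause of failure, a shared frailty gives a constant cross-ratio only if it is Gamma. We ask which time-invariant frailty models for bivariate competing risks have all their cause-specific cross-ratios constant. For a shared frailty vector with arbitrary joint law, and cross-ratios at least one, we determine the resulting distribution through a Lotka–Volterra system and obtain a necessary condition on the baseline hazards. When the frailty covariance is non-singular, it says that associated causes have proportional baselines. The condition is also sufficient when the association is nested, or is positive, positive definite and weak enough. This yields new, non-Gamma frailty laws. With two causes and non-proportional baselines, the shared and shared cause-specific Gamma models of Ghosh, Dewanji and Das are the only shared solutions. If the two individuals may have different frailty vectors, every matrix with entries at least one occurs under proportional baselines, but a law that works for all baselines must have a block structure.

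## 1 Introduction

Bivariate failure time data with competing risks arise when each member of a pair can fail from one of several causes. Hearing loss of several types in two ears is one example, and first cancers at different sites in two relatives is another. The association is then described by a matrix of cross-ratios, one for each pair of causes (Bandeen-Roche and Liang, 2002). This matrix is easiest to interpret when it does not change with time. Constancy is especially useful for current status data, where the failure times are never observed.

With a single cause, constancy is well understood. The cross-ratio of a shared frailty model determines the frailty law up to scale, and it is constant exactly for Gamma frailty (Clayton, 1978; Oakes, 1989; see also Farrington et al., 2012). For competing risks, Bandeen-Roche and Liang (2002) split the frailty into a size and an allocation among causes. A Gamma size with an independent, time-constant Dirichlet allocation gives constant cross-ratios. Estimation of cause-specific cross-ratios is studied by Bandeen-Roche and Ning (2008) and Cheng and Fine (2008). General frailty vectors are used by Gorfine and Hsu (2011), and sums of Gamma variables by Eriksson and Scheike (2015). Gorfine and Zucker (2022) give a review.

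Ghosh, Dewanji and Das (2024) compare four Gamma frailty models. They find a constant cross-ratio for the shared model and evaluate the other three numerically. As we note below, their shared cause-specific model also has constant cross-ratios. In the first model all the cross-ratios are equal, and in the second those between different causes are one. It is natural to ask what lies between. Can a frailty model have, at all times, cross-ratio 3 for equal causes and 2 for different causes? We are not aware of any earlier characterization of the models with a constant cross-ratio matrix.

For a shared frailty vector, the answer to this particular question is yes if and only if the baseline hazards of the causes stand in fixed proportions, common to both individuals. The total frailty is then Gamma only if those proportions are equal. Thus, unlike in the single-cause case, constancy restricts the baseline hazards and does not force a Gamma law.

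Section 2 describes the models. Sub-section 2.1 gives the necessary condition and the form of the distribution for a shared frailty vector, Sub-section 2.2 constructs the frailty laws, and Sub-section 2.3 treats unequal frailty vectors. Section 3 gives the current status likelihood of the new models and proves identifiability. Section 4 has some concluding remarks.

## 2 The Models and Constant Cross-Ratios

Let $T_k$ be the failure time and $J_k\in\{1,\dots,L_k\}$ the cause of failure of individual $k=1,2$. Given non-negative frailty vectors $\epsilon^{(1)},\epsilon^{(2)}$, the individuals are independent, with cause-specific hazards

$$h^{(k)}_j(t)\,\epsilon^{(k)}_j,\qquad \mathbb E\,\epsilon^{(k)}_j=1. \tag{1}$$

The baselines $h_j^{(k)}$ are positive and continuous on $(0,\infty)$, with finite integrals $H^{(k)}_j(t)=\int_0^t h_j^{(k)}$. The joint frailty law is otherwise arbitrary.

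We write $\circ$ and $/$ for coordinatewise product and quotient, $\mathbf 1$ for a vector of ones, and $\Delta$ for a probability simplex. For a non-negative vector $x$, $|x|$ is the sum of its coordinates. Inequalities between matrices are entrywise.

The joint survival function is
$$S(s,t)=\mathbb E\exp\{-H^{(1)}(s)\cdot\epsilon^{(1)}-H^{(2)}(t)\cdot\epsilon^{(2)}\}.$$
Let $\mathbb E_{st}$ denote expectation given $T_1>s,\ T_2>t$. It tilts the frailty law by the exponential above. The tilted law has the same null sets as the original one, and has all moments when $s,t>0$.

The cross-ratio $CR_{ij}(s,t)$ is the cause-$i$ hazard of the first individual at $s$ given $T_2=t,\ J_2=j$, divided by the same hazard given $T_2>t$. Under (1),

$$CR_{ij}(s,t)=\frac{\mathbb E_{st}[\epsilon^{(1)}_i\epsilon^{(2)}_j]}{\mathbb E_{st}\epsilon^{(1)}_i\;\mathbb E_{st}\epsilon^{(2)}_j}. \tag{2}$$

**Definition 1.** Model (1) has *constant cross-ratio matrix* $\theta$ if $CR_{ij}(s,t)=\theta_{ij}$ for all $i,j$ and all $s,t>0$. We always write $c_{ij}=\theta_{ij}-1$.

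Letting $s,t\downarrow0$ in (2), monotone convergence gives $c_{ij}=\mathrm{Cov}(\epsilon^{(1)}_i,\epsilon^{(2)}_j)$.

Tilting preserves independence between causes, and it changes only the scale of a Gamma variable. Hence both cause-specific models of Ghosh, Dewanji and Das (2024) have $CR_{ij}\equiv1$ for $i\ne j$, although values above one are reported there. Their shared cause-specific model has $CR_{jj}\equiv1+\sigma_j^2$, where $\sigma_j^2$ is the variance of the $j$th frailty.

We use two standard facts (Schilling et al., 2012).

1. A function on a half-line $(z_0,\infty)$ is completely monotone if and only if it is the Laplace transform of a measure on $[0,\infty)$.
2. If $\tau(0)=0$ and $\tau'$ is completely monotone, then $\tau$ is the Laplace exponent of a subordinator. That is, $e^{-\xi\tau(z)}$ is the Laplace transform of that process at time $\xi$.

For a square matrix $c\ge0$ and a positive vector $p$, consider the Lotka–Volterra system

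$$x'=-x\circ cx,\qquad x(0)=p,\qquad \phi(z)=\exp\Big\{-\int_0^z|x|\Big\}. \tag{3}$$

**Lemma 2.1.** *The maximal solution of (3) is positive and is defined on an interval $(z_0,\infty)$ with $z_0<0$. Every product $\phi^r x_{i_1}\cdots x_{i_n}$, with $r\ge0$ and $n\ge0$, is completely monotone there. Also $\phi(\infty)=0$.*

*Proof.* For a vector $w\ge0$ put $e_w(z)=\exp\{-\int_0^z w\cdot x\}$. Then $x_l=p_le_{c_l}$, where $c_l$ is row $l$ of $c$. So $x$ is positive and non-increasing, and exists for all $z\ge0$. Since
$$-e_w'=\sum_l w_lp_l\,e_{w+c_l},$$
the cone generated by the $e_w$ is stable under $-d/dz$. This gives complete monotonicity. Finally, $(1/|x|)'=x^Tcx/|x|^2\le\max c_{ij}$, so $\int_0^\infty|x|=\infty$. ∎

Now let $c\geq0$ be $L_1\times L_2$, and let $p,q$ be positive probability vectors. Consider

$$x'=-x\circ cy,\quad y'=-y\circ c^Tx,\quad x(0)=p,\quad y(0)=q,\quad \phi(z)=\exp\Big\{-\int_0^z|x|\Big\}. \tag{4}$$

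These differential equations are those of (3) for a block matrix. Moreover $|x|=|y|$, since both start at one and have derivative $-x^Tcy$. So the conclusions of Lemma 2.1 hold for (4). If $c$ is symmetric and $p=q$, then $x=y$ and (4) reduces to (3).

**Lemma 2.2.** *Let $h^{(1)}_i=p_i\bar h^{(1)}$ and $h^{(2)}_j=q_j\bar h^{(2)}$. Suppose that a measure $\rho$ on $[0,\infty)\times\Delta\times\Delta$ satisfies*

$$\theta_{ij}\,(\phi x_iy_j)(z)=\int u_iv_je^{-z\xi}\rho(d\xi,du,dv),\qquad z\ge0. \tag{5}$$

*Then $\xi^{-2}\rho$ is a probability law. Under it, $\epsilon^{(1)}=\xi u/p$ and $\epsilon^{(2)}=\xi v/q$ have unit means and constant cross-ratio matrix $\theta$.*

*Proof.* The sum over $j$ of the left side of (5) is $-(\phi x_i)'$. Integrating over $(z,\infty)$ shows that $\rho$ has no mass at $\xi=0$ and that
$$\phi x_i=\int u_i\xi^{-1}e^{-z\xi}d\rho.$$
The same argument applies to $\phi y_j$. Summing over $i$ and integrating again gives $\phi=\int\xi^{-2}e^{-z\xi}d\rho$. At $z=0$ these identities give total mass one and unit means.

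The tilting factor is $e^{-z\xi}$ with $z=\bar H^{(1)}(s)+\bar H^{(2)}(t)$, where $\bar H^{(k)}$ is the integral of $\bar h^{(k)}$. Substituting these identities and (5) in (2) gives $\theta_{ij}$. ∎

### 2.1 Shared frailty vector model

Here $L_1=L_2=L$ and $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon$, with arbitrary dependence between the coordinates. This is the time-invariant model of Gorfine and Hsu (2011). It contains the shared and the shared cause-specific Gamma models. If the cross-ratio matrix is constant, $c$ is the covariance matrix of $\epsilon$.

**Definition 2.** For symmetric $c$, the *classes* are the connected components of the graph joining causes $i\ne j$ when $c_{ij}>0$. For a class $C$, let $c_C$ be the corresponding block of $c$, and put
$$\bar h_C^{(k)}=\sum_{j\in C}h_j^{(k)},\qquad p^{(k)}_C(t)=\big(h^{(k)}_j(t)/\bar h^{(k)}_C(t)\big)_{j\in C}.$$
The baselines satisfy *condition (P)* if, for every class, the vector $c_C\,p_C^{(k)}(t)$ depends on neither $k$ nor $t$.

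For non-singular $c$, condition (P) says that the baselines within each class stand in fixed proportions, common to both individuals.

The next lemma needs no sign condition on $c$. Define the following vector functions of $(s,t)$:
$$m=\mathbb E_{st}\epsilon,\qquad \lambda=h^{(1)}(s)\circ m,\qquad \mu=h^{(2)}(t)\circ m,\qquad a=c\lambda,\qquad b=c\mu .$$
The vectors $m,\lambda,\mu$ are positive.

**Lemma 2.3.** *If a shared frailty vector has a constant cross-ratio matrix, then at every $s,t>0$:*

1. *$\partial_sm=-m\circ a$, $\ \partial_tm=-m\circ b$, and $c(\lambda\circ b-\mu\circ a)=0$;*
2. *$w\cdot\epsilon$ is almost surely constant if and only if $c(m\circ w)=0$;*
3. *coordinatewise multiplication by $a$, or by $b$, maps $\ker c$ into itself.*

*Proof.* By (2), $\mathrm{Cov}_{st}(\epsilon_i,\epsilon_j)=c_{ij}m_im_j$. Differentiating the tilted mean gives the two derivatives of $m$.

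Each $\log m_i$ is a smooth function of $H^{(1)}(s)+H^{(2)}(t)$, so its two mixed partial derivatives agree. Thus $\partial_ta=\partial_sb$. This reads $c(\lambda\circ b)=c(\mu\circ a)$, proving part 1.

Part 2 follows from $\mathrm{Var}_{st}(w\cdot\epsilon)=(m\circ w)^Tc(m\circ w)$, since $c$ is positive semi-definite.

For part 3, write an element of $\ker c$ as $m\circ w$ at the given point. By part 2, $c(m\circ w)=0$ at *all* points for this fixed $w$. Now differentiate in $s$ or $t$. ∎

**Theorem 2.1.** *Suppose that a shared frailty vector has constant cross-ratio matrix $\theta$, with all $\theta_{ij}\ge1$.*

*(a) For each class $C$, the variable $\xi_C=p_C^{(k)}(t)\cdot\epsilon_C$ is almost surely the same for all $k$ and $t$. Condition (P) holds.*

*(b) Let $p_C=(p_j)_{j\in C}$ be any one of the vectors $p_C^{(k)}(t)$. Let $(x_j)_{j\in C}$ and $\phi_C$ solve (3) for $(c_C,p_C)$, and put $z_C=\sum_{j\in C}\{H_j^{(1)}(s)+H_j^{(2)}(t)\}$. Then $m_j=x_j(z_C)/p_j$ for $j\in C$. The joint survival function and sub-densities are*

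$$S(s,t)=\prod_C\phi_C(z_C),\qquad f_{ij}(s,t)=\theta_{ij}\,h_i^{(1)}(s)\,h_j^{(2)}(t)\,m_im_j\,S(s,t). \tag{6}$$

*Proof.* (a) The claim is trivial for a class with one cause. Fix a larger class and restrict all vectors and matrices to it. Lemma 2.3 remains valid because $c$ is block diagonal. Every row of the block has a positive entry, so $a,b>0$.

Fix $(s,t)$ and put $r=a/b$. Multiplication by $b$ is injective and maps $\ker c$ into itself. Hence division by $b$ also preserves $\ker c$. By part 1 of the lemma,
$$d:=\lambda-r\circ\mu\in\ker c,\qquad d/b\in\ker c .$$
The first inclusion gives $a_i=\sum_jc_{ij}\mu_jr_j$. Since also $a_i=r_ib_i$, we obtain
$$\sum_jc_{ij}\mu_j(r_j-r_i)=0\qquad\text{for every } i.$$
If $r_i$ is maximal, then $r_j=r_i$ whenever $c_{ij}>0$. By connectedness, all coordinates of $r$ are equal, and we regard $r$ as a scalar. The second inclusion gives
$$\sum_jd_j=b\cdot(d/b)=\mu^Tc\,(d/b)=0 .$$

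Now $d=m\circ w$ for $w=h^{(1)}(s)-rh^{(2)}(t)$. So $w\cdot\epsilon$ has zero variance and zero mean under $\mathbb E_{st}$, and therefore vanishes almost surely. Taking the untilted mean gives $\bar h_C^{(1)}(s)=r\bar h^{(2)}_C(t)$. Consequently
$$\big(p_C^{(1)}(s)-p_C^{(2)}(t)\big)\cdot\epsilon_C=0\quad\text{almost surely}.$$
As $s,t$ were arbitrary, this proves the first claim. Taking covariances with $\epsilon_C$ gives (P).

(b) By (a) and part 2 of the lemma, on $C$ we have
$$a=\bar h^{(1)}_C(s)\,c_C(p_C\circ m),\qquad b=\bar h^{(2)}_C(t)\,c_C(p_C\circ m).$$
So, along the segment from the origin to $(s,t)$, the vector $p_C\circ m$ solves the differential equation (3) as a function of $z_C$. It tends to $p_C$ at the origin. By uniqueness it equals $x(z_C)$.

Next,
$$-d\log S=\sum_C(\mathbb E_{st}\xi_C)\,dz_C=\sum_C\sum_{j\in C}x_j(z_C)\,dz_C,$$
which gives $S$. Finally, $f_{ij}=h_i^{(1)}h_j^{(2)}S\,\mathbb E_{st}[\epsilon_i\epsilon_j]$. ∎

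For two causes we obtain a characterization with no sign condition. The constant 1 is counted as a degenerate Gamma variable.

**Corollary 2.1.** *Let $L=2$, and suppose that $h^{(k)}_1(t)/h_2^{(k)}(t)$ is not the same for all $k$ and $t$. A shared frailty vector has a constant cross-ratio matrix if and only if $\epsilon_1=\epsilon_2$ is Gamma, or $\epsilon_1,\epsilon_2$ are independent Gamma variables.*

*Proof.* Sufficiency follows from (2). For necessity, choose $(s,t)$ with $h^{(1)}(s)$ and $h^{(2)}(t)$ linearly independent. Then $\lambda$ and $\mu$ are linearly independent too.

If $c$ is non-singular, part 1 of Lemma 2.3 gives $c_{12}(\lambda_1\mu_2-\lambda_2\mu_1)=0$, so $c_{12}=0$. If $c$ is singular and $c_{12}\ne0$, its kernel is spanned by a vector with no zero coordinate. Part 3 then gives $a_1=a_2$ and $b_1=b_2$. As $a,b$ span the range of $c$, all entries of $c$ are equal. In every case $c\ge0$, so Theorem 2.1 applies.

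If all entries are equal and positive, then $\epsilon_1=\epsilon_2$, and (3) gives $\phi(z)=(1+c_{11}z)^{-1/c_{11}}$. If $c_{12}=0$, then (6) gives $S=\prod_j(1+c_{jj}z_j)^{-1/c_{jj}}$, with the factor $e^{-z_j}$ when $c_{jj}=0$. By the choice of $(s,t)$, the points $(z_1,z_2)$ fill an open set. A Laplace transform is determined by its values on an open set, so the law is as stated. ∎

For more causes, the sign condition in Theorem 2.1 cannot be dropped in general.

**Example 1.** Let $L=4$, with $h_1^{(k)}=h_2^{(k)}$ and $h_3^{(k)}=h_4^{(k)}$. A fair coin selects the shapes $(3,1,3,1)$ or $(1,3,1,3)$. Given the coin, the $\epsilon_j$ are independent Gamma variables with these shapes and rate 2.

Both outcomes give the same survival probability, so the coin remains fair under tilting. By (2), $\theta_{jj}=7/4$ and $\theta_{13}=\theta_{24}=5/4$, while the remaining pairs have cross-ratio $3/4$. Thus $\{1,3\}$ is a class with a non-singular block, yet $h_1^{(k)}/h_3^{(k)}$ is arbitrary.

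### 2.2 Lotka–Volterra shared frailty model

Theorem 2.1 leaves only one candidate distribution for given $\theta$ and baselines. We now show that it does arise from a shared frailty vector for two families of matrices.

**Definition 3.** A symmetric matrix $c\ge0$ is *nested* if $c_{ij}\ge\min(c_{il},c_{lj})$ for all $i,j,l$, not necessarily distinct.

For two causes, this means $1\le\theta_{12}\le\min(\theta_{11},\theta_{22})$. In general it describes a hierarchy of causes in which closer causes are more strongly associated.

**Theorem 2.2.** *For every positive definite matrix $D$ with positive entries there is a number $\delta_0(D)>0$ for which the following holds. Let $c\ge0$ be symmetric, and suppose that each block $c_C$ is either*

*(i) nested, or*

*(ii) equal to $\delta D$ for such a matrix $D$, with $0<\delta\le\delta_0(D)$.*

*Then, for given baselines, a shared frailty vector with constant cross-ratios $1+c_{ij}$ exists if and only if (P) holds.*

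Case (i) uses subordination, as in the construction of nested Archimedean copulas by Hering et al. (2010). Case (ii) uses the saddlepoint method of Daniels (1954), which here has to be uniform over the whole half-line.

*Proof.* Necessity is Theorem 2.1. For sufficiency we take the classes to be independent, so it is enough to treat one class, of size $L$.

Let $p$ be one of the vectors $p^{(k)}(t)$. It suffices to construct $\epsilon$ for the baselines $p_j\bar h^{(k)}$. Indeed, such an $\epsilon$ has mean $\mathbf 1$ and covariance $c$. By (P), $(p^{(k)}(t)-p)\cdot\epsilon$ then has mean and variance zero. So the given baselines produce the same tilted laws.

**Case (i).** Let $\mathcal C$ be the cone of matrix functions
$$z\mapsto\int uu^Te^{-z\xi}\rho(d\xi,du),\qquad z\ge0,$$
with $\rho$ a finite measure on $[0,\infty)\times\Delta$. By convolution, $\mathcal C$ is closed under multiplication by bounded completely monotone functions. By subordination, it is closed under composition with the Laplace exponent of a subordinator.

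Call $c$ *good* if $[c_{ij}x_ix_j]\in\mathcal C$ for the solution of (3) with every positive initial vector.

Suppose that $c$ is good, with measure $\rho$. Summing over $j$ gives $-x_i'=\int u_ie^{-z\xi}d\rho$. Hence $\int\xi^{-1}d\rho<\infty$ and
$$x_i(z)=x_i(\infty)+\int u_i\xi^{-1}e^{-z\xi}d\rho .$$
Let $Y(r)$, $r\geq0$, be the multivariate subordinator with drift $x(\infty)$ and jumps $\xi u$ of intensity $\xi^{-2}\rho$. At the point $z\mathbf 1$, its Laplace exponent has value $-\log\phi$, gradient $x$ and Hessian $-[c_{ij}x_ix_j]$. Therefore, with $Y=Y(r)$,

$$\mathbb E e^{-z|Y|}=\phi^r,\quad \mathbb E\,Y_ie^{-z|Y|}=rx_i\phi^r,\quad \mathbb E\,Y_iY_je^{-z|Y|}=r(r+c_{ij})x_ix_j\phi^r. \tag{7}$$

By (2), $\epsilon=Y(1)/p$ is the required frailty. Note also that the last matrix in (7) belongs to $\mathcal C$.

It remains to show that nested matrices are good. The zero matrix is good, and so is a block diagonal matrix with good blocks. We claim that if $c$ is good, then so is $\tilde c=c+\gamma\mathbf 1\mathbf 1^T$ for $\gamma>0$.

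Define $\tau$ by $\tau'=\phi(\tau)^\gamma$ and $\tau(0)=0$. Differentiation shows that the solution of (3) for $\tilde c$ is
$$\tilde x=\phi(\tau)^\gamma x(\tau),\qquad \tilde\phi=\phi(\tau).$$
Thus $\tau'=\tilde\phi^\gamma$, which is completely monotone by Lemma 2.1. Moreover, $\tilde c_{ij}\tilde x_i\tilde x_j$ is the value at $\tau(z)$ of
$$\tfrac12(2\gamma+c_{ij})x_ix_j\phi^{2\gamma}+\tfrac12\,c_{ij}x_ix_j\,\phi^{2\gamma}.$$
The first matrix is in $\mathcal C$ by (7) with $r=2\gamma$. The second is in $\mathcal C$ because $c$ is good and $\phi^{2\gamma}$ is completely monotone. This proves the claim, and in particular all $1\times1$ matrices $c\geq0$ are good.

Let $c$ be nested with $L\ge2$, and let $\gamma$ be its smallest entry. Since $c_{ii}\ge c_{il}$, this minimum is attained off the diagonal. The relation "$i=j$ or $c_{ij}>\gamma$" is therefore an equivalence with at least two equivalence classes. So $c-\gamma\mathbf 1\mathbf 1^T$ is block diagonal with smaller nested blocks. Induction on $L$ completes case (i).

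**Case (ii).** Choose constants with $0<\kappa\le D_{jl}\le K$. For a positive probability vector $\pi$, let $X$ solve (3) for $(D,\pi)$. Put
$$\Psi_j(\zeta)=\int_0^\zeta X_j,\qquad \Psi=\sum_j\Psi_j,\qquad M_j=\frac{X_j}{\pi_j}=\exp\Big(-\sum_lD_{jl}\Psi_l\Big),\qquad \ell=X^TDX=-\Psi''.$$
By Lemma 2.1, these functions and identities extend analytically to $\operatorname{Re}\zeta\ge0$. All constants below depend only on $D$, and not on $\pi$.

*Step 1: decay on the imaginary axis.* Let $R(\omega)=\operatorname{Re}\Psi(\mathrm i\omega)$. We show that, for some $\eta>0$,

$$R(\omega)\ge\eta\log(1+\omega^2). \tag{8}$$

Since $\kappa\le(1/|X|)'\le K$, for real $u\ge0$ we have
$$\frac1{1+Ku}\le|X(u)|\le\frac1{1+\kappa u},\qquad \frac{\kappa}{(1+Ku)^{2}}\le\ell(u)\le \frac K{(1+\kappa u)^{2}}.$$
Write $\ell(u)=\int e^{-uy}\Pi(dy)$. Because $\Psi'(\infty)=0$,

$$R(\omega)=\int\frac{1-\cos\omega y}{y^2}\,\Pi(dy)=\int_0^\infty u\,\{\ell(u)-\operatorname{Re}\ell(u+\mathrm i\omega)\}\,du, \tag{9}$$

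and both integrands are non-negative.

The bounds on $\ell$ give $\ell(u/2)\le4(K/\kappa)^3\ell(u)$. Splitting the integral for $\ell$ at $1/|\omega|$ gives, for any $A>0$,
$$\ell(A|\omega|)\le\Pi[0,1/|\omega|]+e^{-A/2}\ell(A|\omega|/2).$$
So a large fixed $A$ ensures $\Pi[0,1/|\omega|]\ge\ell(A|\omega|)/2$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, the first integral in (9) yields

$$R(\omega)\ge\eta_1\min(1,\omega^2)\qquad\text{for some }\eta_1>0. \tag{10}$$

Each $X_l$ is a Laplace transform, so $\operatorname{Re}\Psi_l(\mathrm i\omega)\ge0$. Hence $|M_j(\mathrm i\omega)|\le e^{-\kappa R(\omega)}\le e^{-\kappa\eta_1}$ for $|\omega|\ge1$.

The system is scale invariant. With $n=|X(u)|$, the function $\zeta\mapsto X(u+\zeta/n)/n$ solves it with the initial probability vector $X(u)/n$. Applying the last bound to this solution gives
$$|X_j(u+\mathrm i\omega)|\le e^{-\kappa\eta_1}X_j(u)\qquad\text{whenever }1+Ku\le|\omega|.$$
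For $|\omega|\geq1$, the second integral in (9) is therefore at least
$$(1-e^{-2\kappa\eta_1})\,\kappa\int_0^{(|\omega|-1)/K}\frac{u\,du}{(1+Ku)^2}.$$
This grows like a positive multiple of $\log|\omega|$. Together with (10), it proves (8).

*Step 2: inversion.* Let $x,\phi$ solve (3) for $(\delta D,p)$, with $\delta\le\eta/2$. Since $(1/|x|)'\ge\delta\kappa$, the endpoint $z_0$ is finite, and $|x|$ decreases from $\infty$ to $0$ on $(z_0,\infty)$.

Given $\xi>0$, choose $z$ with $|x(z)|=\xi$, and take $\pi=x(z)/\xi$. Scale invariance gives
$$(\phi x_jx_l)\Big(z+\frac{\zeta}{\delta\xi}\Big)=(\phi x_jx_l)(z)\;e^{-\Psi(\zeta)/\delta}M_j(\zeta)M_l(\zeta).$$
By (8), this is integrable over imaginary $\zeta$. So the measure with Laplace transform $\phi x_jx_l$ has a continuous density $g_{jl}$. Fourier inversion along the vertical line through $z$, with $\zeta=\mathrm i\sqrt\delta\,v$, gives
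$$g_{jl}(\xi)=\beta\,x_j(z)x_l(z)\int_{\mathbb R} W M_jM_l\,dv,\qquad W=e^{\{\zeta-\Psi(\zeta)\}/\delta},$$
where $\beta>0$ does not depend on $j,l$.

Put $\alpha=D\pi$, $V=\pi^TD\pi\in[\kappa,K]$ and $N_j=(M_j-1)/\sqrt\delta$. We have $\Psi'(0)=1$, $\Psi''(0)=-V$ and $M_j'(0)=-\alpha_j$. On the imaginary axis, a Laplace transform is bounded in modulus by its value at zero. So there
$$|M_j'|\le K,\qquad |M_j''|\le2K^2,\qquad |\Psi'''|\le2K^2.$$
By Taylor's theorem, for each $v$ and uniformly in $\pi$, as $\delta\to0$,
$$W-e^{-Vv^2/2}\to0,\qquad N_j+\mathrm i\alpha_jv\to0.$$
Also $|N_j|\le K|v|$. By (8) and Bernoulli's inequality,
$$|W|\le(1+\delta v^2)^{-\eta/\delta}\le(1+\eta v^2/2)^{-2}.$$

Write $\langle F\rangle=\int WF\,dv/\int W\,dv$. The integrals used below are real, by conjugate symmetry. Dominated convergence shows that $\int W\,dv$ is positive and bounded away from zero for small $\delta$. It also shows that, uniformly in $\pi$,
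$$\langle N_j\rangle=o(1),\qquad\langle N_jN_l\rangle=-\alpha_j\alpha_l/V+o(1).$$
Now
$$\langle M_jM_l\rangle=\langle M_j\rangle\langle M_l\rangle+\delta\{\langle N_jN_l\rangle-\langle N_j\rangle\langle N_l\rangle\},$$
and $\theta_{jl}=1+\delta D_{jl}$. Hence, for small $\delta$, there are positive $\beta_j(\xi)$ such that

$$\theta_{jl}\,g_{jl}(\xi)=\beta_j\beta_l\,(1-\delta+\delta B_{jl}),\qquad B=D-\frac{\alpha\alpha^T}{V}+\mathbf 1\mathbf 1^T+o(1). \tag{11}$$

Here $B$ is symmetric, and the error is uniform in $\xi$ and $p$.

*Step 3: positivity.* By the Cauchy–Schwarz inequality, $D-\alpha\alpha^T/V$ is positive semi-definite with kernel spanned by $\pi$. Since $\mathbf 1\cdot\pi=1$, adding $\mathbf 1\mathbf 1^T$ makes it positive definite, uniformly over the compact simplex. Thus $B$ is bounded and positive definite for all small $\delta$.

Let $b_1,\dots,b_L$ be the columns of $B^{1/2}$, and put $w_{n}^\pm=\sqrt{1-\delta}\,\mathbf 1\pm\sqrt{L\delta}\,b_n$. For $\delta$ below some $\delta_0(D)$ these vectors are positive, and
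$$(1-\delta)\mathbf 1\mathbf 1^T+\delta B=\frac1{2L}\sum_{n,\pm}w_n^\pm(w_n^\pm)^T .$$
By (11), $[\theta_{jl}g_{jl}(\xi)]$ is therefore a positive combination of $2L$ matrices $uu^T$ with $u\in\Delta$. The weights and vectors depend continuously on $\xi$. Integrating against $e^{-z\xi}d\xi$ gives (5), with $q=p$ and with $\rho$ concentrated on $u=v$. Lemma 2.2 supplies the shared frailty vector. ∎

The two-level case is explicit. Let $c_{ij}=\gamma+\sigma_j^2\,1\{i=j\}$, with $\gamma,\sigma_j>0$. The time change in case (i) gives
$$\phi(z)=\prod_j(1+\sigma_j^2p_j\tau)^{-1/\sigma_j^2},\qquad z=\int_0^\tau\prod_j(1+\sigma_j^2p_jv)^{\gamma/\sigma_j^2}\,dv .$$
This family joins the shared cause-specific Gamma model ($\gamma\to0$) to the shared Gamma model (all $\sigma_j\to0$). The choice $\gamma=\sigma_j=1$ answers the question in Section 1.

These laws are usually not Gamma. For a single class, put $\pi=x/|x|$. The ordinary cross-ratio of $(T_1,T_2)$, ignoring causes, is $\phi\phi''/\phi'^2=1+\pi^Tc\pi$. From (3),
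$$(\pi^Tc\pi)'=-2|x|\sum_j\pi_j\{(c\pi)_j-\pi^Tc\pi\}^2 .$$
This is Fisher's fundamental theorem for the replicator equation (see Hofbauer and Sigmund, 1998). So the total frailty $\xi_C$ is Gamma exactly when $cp$ has equal coordinates, as in the Gamma–Dirichlet model of Bandeen-Roche and Liang (2002). Otherwise the ordinary cross-ratio strictly decreases with time, although every cause-specific cross-ratio is constant.

Positive definiteness alone does not guarantee existence.

**Example 2.** Let $\theta_{11}=2$, $\theta_{12}=3$ and $5<\theta_{22}<6$. Then $c$ is positive definite with positive entries. Nevertheless, no shared frailty vector has this constant cross-ratio matrix, for any baselines.

Suppose one did. By Theorem 2.1 and analyticity, for all $z>0$,
$$\mathbb Ee^{-z\xi}=\phi,\qquad \mathbb E\,\epsilon_2e^{-z\xi}=\phi x_2/p_2,\qquad \mathbb E\,\epsilon_2^2e^{-z\xi}=\theta_{22}\phi x_2^2/p_2^2.$$
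The Cauchy–Schwarz inequality for $\epsilon_2$ and $\xi^2$ gives
$$\big\{(\phi x_2)''/(\phi x_2)\big\}^2\le\theta_{22}\,\phi''''/\phi .$$
By (3), $(\phi x_2)''/(\phi x_2)$ is a quadratic form in $x$ in which $x_1^2$ has coefficient $3\cdot4$. Likewise $\phi''''/\phi$ is a quartic form in which $x_1^4$ has coefficient $4!$. Also $\{\log(x_2/x_1)\}'\le-|x|$, so $x_2/x_1\to0$. Dividing by $x_1^4$ and letting $z\to\infty$ gives $144\le24\,\theta_{22}$, a contradiction.

### 2.3 Correlated frailty vector model

We now allow $\epsilon^{(1)}\neq\epsilon^{(2)}$ and different sets of causes. The first result covers Exponential baselines, and Weibull baselines with one shape for each individual. These are the two types fitted by Ghosh, Dewanji and Das (2024).

**Theorem 2.3.** *Let $h^{(1)}_i=p_i\bar h^{(1)}$ and $h^{(2)}_j=q_j\bar h^{(2)}$, for positive probability vectors $p,q$. Every $L_1\times L_2$ matrix with entries at least one is the constant cross-ratio matrix of model (1) for some non-negative frailties.*

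*Proof.* By Lemma 2.1, each $\theta_{ij}\phi x_iy_j$ is the Laplace transform of a measure $\rho_{ij}$. Place $\rho_{ij}$ at the $i$th vertex of the first simplex and the $j$th vertex of the second. The sum of these measures satisfies (5), so Lemma 2.2 applies. ∎

In this construction some frailty coordinates are zero, and the law depends on $p$ and $q$. If one law is to serve for all baselines, few matrices remain. Let $\Phi(\alpha,\beta)=\mathbb E\exp(-\alpha\cdot\epsilon^{(1)}-\beta\cdot\epsilon^{(2)})$.

**Theorem 2.4.** *Suppose that a frailty law satisfies one of the following.*

*(i) It has a constant cross-ratio matrix for every choice of Exponential baselines.*

*(ii) Its moment generating function is finite near zero, and it has a constant cross-ratio matrix for one choice of Weibull baselines whose shapes, within each individual, are linearly independent over the rationals.*

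*Then there are partitions $A_0,\dots,A_R$ and $B_0,\dots,B_R$ of the two sets of causes, with $A_0,B_0$ possibly empty, such that $c_{ij}$ equals a constant $c_r\ne0$ on $A_r\times B_r$ for $r\ge1$, and is zero elsewhere.*

*If also the frailties are almost surely positive, then each $c_r>0$, and*

$$\Phi(\alpha,\beta)=\Phi^{(1)}(\alpha_{A_0})\,\Phi^{(2)}(\beta_{B_0})\prod_{r=1}^R\big\{1+c_r\Lambda^{(1)}_r(\alpha_{A_r})+c_r\Lambda_r^{(2)}(\beta_{B_r})\big\}^{-1/c_r}. \tag{12}$$

*Here the $\Phi^{(k)}$ are Laplace transforms of probability laws, and the $\Lambda^{(k)}_r$ are Laplace exponents of multivariate subordinators. Conversely, every frailty law of the form (12) has a constant cross-ratio matrix for all baselines.*

For a shared vector, (i) describes an exponential family with a homogeneous quadratic variance function. Such families were classified by Casalis (1991). The symmetry of third derivatives used below is a standard device in that subject.

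*Proof.* Let $\psi=-\log\Phi$. Subscripts denote derivatives in $\alpha$, and superscripts denote derivatives in $\beta$. The first derivatives of $\psi$ are positive. We claim that, throughout the open orthant,

$$\psi_i^j=-c_{ij}\,\psi_i\,\psi^j. \tag{13}$$

Under (i) this is just (2), because $c$ is the covariance and so does not depend on the baselines.

Under (ii), the function $\Phi\Phi_i^j-\theta_{ij}\Phi_i\Phi^j$ has a convergent power series at zero. Substituting the Weibull cumulative hazards gives a vanishing series in powers of $s$ and $t$. Distinct monomials give distinct pairs of exponents, and only finitely many exponents lie below any bound. Removing the lowest powers in turn shows that all coefficients vanish. Analytic continuation gives (13).

Differentiating (13) in $\alpha_l$ gives
$$\psi^j_{il}=-c_{ij}\psi_{il}\psi^j+c_{ij}c_{lj}\psi_i\psi_l\psi^j .$$
Symmetry in $i,l$ yields $(c_{ij}-c_{lj})\psi_{il}=0$. If rows $i$ and $l$ of $c$ differ, then $\psi_{il}\equiv0$, and the display gives $c_{ij}c_{lj}=0$ for every $j$. Thus two rows are equal or have disjoint supports. The same holds for columns.

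Let $A_1,\dots,A_R$ be the groups of equal non-zero rows, and let $B_1,\dots,B_R$ be their supports. The columns in one $B_r$ overlap, so they are equal. This gives the block form of $c$. All mixed derivatives of $\psi$ between different groups among $A_0$, $B_0$ and the pairs $(A_r,B_r)$ vanish. Hence $\Phi$ factorizes over these groups.

Let $\Phi_r$ be the factor for $(A_r,B_r)$, and put $U=\Phi_r^{-c_r}$. By (13), $U_i^j=0$. So
$$U(\alpha,\beta)=U(\alpha,0)+U(0,\beta)-1=:1+c_r\Lambda^{(1)}(\alpha)+c_r\Lambda^{(2)}(\beta),$$
with $\Lambda^{(k)}(0)=0$.

Suppose that the frailties are positive. If $c_r<0$, then $U\to-1$ as all arguments tend to infinity, which is impossible. So $c_r>0$, and for every integer $n\ge1$ there is a $\beta_n$ with $U(0,\beta_n)=n$. The function
$$\Phi_r(\alpha,\beta_n)/\Phi_r(0,\beta_n)=\{1+c_r\Lambda^{(1)}(\alpha)/n\}^{-1/c_r}$$
is the Laplace transform of a tilted probability law. For $t>0$, its $\lfloor tn\rfloor$th power tends to $e^{-t\Lambda^{(1)}}$. By the continuity theorem, this limit is the Laplace transform of a probability law. So $\Lambda^{(1)}$ is the exponent of a subordinator, and the same argument applies to $\Lambda^{(2)}$.

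Conversely, (12) satisfies (13) by differentiation. ∎

Each block of (12) consists of two independent subordinators, one for each individual, evaluated at a common Gamma time.

## 3 Likelihood for Current Status Data

Consider the model of Theorem 2.3, with parameters $\theta,p,q,\bar H^{(1)},\bar H^{(2)}$. Its distributions include those of Theorem 2.2 with a single class.

Let the monitoring times be independent of the failure times and causes, with observed values $t_1,t_2$. Put $A=\bar H^{(1)}(t_1)$ and $B=\bar H^{(2)}(t_2)$, and let cause 0 denote no failure by the monitoring time. The identities in the proof of Lemma 2.2 give the likelihood contributions

$$P_{00}=\phi(A+B),\qquad P_{i0}=\int_B^{A+B}\phi x_i\,dz,\qquad P_{0j}=\int_A^{A+B}\phi y_j\,dz,$$

$$P_{ij}=\theta_{ij}\int_0^{A+B}\min(z,A,B,A+B-z)\,\phi x_iy_j\,dz,\qquad i,j\ge1.$$

The likelihood therefore needs one solution of (4) and some single integrals. The frailty law itself is never computed.

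**Theorem 3.1.** *Suppose that both individuals have the same monitoring time, whose support contains an interval $[0,t_0]$ with $t_0>0$. Within this model, $\theta$, $p$, $q$ and the restrictions of $\bar H^{(1)},\bar H^{(2)}$ to $[0,t_0]$ are identifiable.*

*Proof.* By continuity, the cell probabilities are determined at every monitoring time $t\in(0,t_0]$. Let $P_{i\cdot}$ and $P_{\cdot j}$ be their row and column sums. As $t\downarrow0$, for $i,j\geq1$,
$$P_{i\cdot}\sim p_iA,\qquad P_{\cdot j}\sim q_jB,\qquad P_{ij}\sim\theta_{ij}p_iq_jAB .$$
Ratios of these quantities determine $p$, $q$ and $\theta$, and hence $\phi$ through (4). Since $\phi$ is strictly decreasing, $A=\phi^{-1}(P_{0\cdot})$ and $B=\phi^{-1}(P_{\cdot0})$. ∎

## 4 Concluding Remarks

Constant cross-ratios, a shared frailty vector and freely shaped baselines cannot in general be assumed together. With two causes and non-proportional baselines, they leave only the two shared Gamma models of Ghosh, Dewanji and Das (2024). With baselines proportional within each individual, Theorem 2.3 provides a frailty model with one free cross-ratio, at least one, for every pair of causes.

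Two questions are left open. We have not found the exact set of matrices attainable by a shared frailty vector. Theorem 2.2 gives all nested matrices and all sufficiently small multiples of a positive definite matrix with positive entries, while Example 2 shows that some restriction is needed. We have also not classified the shared models with three or more causes and some cross-ratios below one, where Example 1 shows that new behaviour occurs.

All the results concern frailties that do not vary with time. The finite sample behaviour of estimators based on Section 3 has not been studied here.

## 5 References

Bandeen-Roche, K., and Liang, K.-Y. (2002). Modelling multivariate failure time associations in the presence of a competing risk. *Biometrika*, 89, 299–314.

Bandeen-Roche, K., and Ning, J. (2008). Nonparametric estimation of bivariate failure time associations in the presence of a competing risk. *Biometrika*, 95, 221–232.

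Casalis, M. (1991). Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *Comptes Rendus de l'Académie des Sciences, Série I*, 312, 537–540.

Cheng, Y., and Fine, J. P. (2008). Nonparametric estimation of cause-specific cross hazard ratio with bivariate competing risks data. *Biometrika*, 95, 233–240.

Clayton, D. G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. *Biometrika*, 65, 141–151.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25, 631–650.

Eriksson, F., and Scheike, T. (2015). Additive gamma frailty models with applications to competing risks in related individuals. *Biometrics*, 71, 677–686.

Farrington, C. P., Unkel, S., and Anaya-Izquierdo, K. (2012). The relative frailty variance and shared frailty models. *Journal of the Royal Statistical Society, Series B*, 74, 673–696.

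Ghosh, B., Dewanji, A., and Das, S. (2024). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. *Biometrics*, 67, 415–426.

Gorfine, M., and Zucker, D. M. (2022). Shared frailty methods for complex survival data: a review of recent advances. arXiv:2205.05322.

Hering, C., Hofert, M., Mai, J.-F., and Scherer, M. (2010). Constructing hierarchical Archimedean copulas with Lévy subordinators. *Journal of Multivariate Analysis*, 101, 1428–1433.

Hofbauer, J., and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Oakes, D. (1989). Bivariate survival models induced by frailties. *Journal of the American Statistical Association*, 84, 487–493.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.
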